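# A short convergence proof for online TD(λ) in discrete-time Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the theorem of Beirigo, Todorov and Barreto that online TD(λ) almost surely evaluates a fixed mean square stabilizing controller of a Markov jump linear system, under their spectral radius and stepsize conditions. The only limit theorems used are the convergence of L²-bounded martingales and Kronecker's lemma. The original tail hypothesis on the episode lengths is not needed. Three conventions are made explicit: episodes end at stopping times, every mode receives infinite total stepsize, and the matrix product attached to a mode starts at the first visit to it. The last one corrects a printed formula, and examples show that the statement fails without any one of the three. For stepsizes of order 1/t, the argument also removes the spectral radius condition.**

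***Index Terms*— Markov jump linear systems, reinforcement learning, temporal differences, stochastic approximation.**

## I. Introduction

Markov jump linear systems (MJLS) describe plants whose dynamics switch among finitely many modes according to a Markov chain [1]. The quadratic cost of a stabilizing controller is determined by coupled Lyapunov equations, whose coefficients include the transition probabilities. When these are unknown, one may try to learn the solution from sampled trajectories.

Costa and Aya [2] did so with an *offline* TD(λ) method, which updates its estimate once per trajectory. Beirigo, Todorov and Barreto [3] introduced the *online* version, which updates after every transition. Their Theorem 1 asserts almost sure convergence under the spectral radius condition of [2] and a tail bound on the episode lengths. For the proof they refer to a submitted manuscript [4]. I have not had access to it, and I know of no published proof. The comparison below is therefore with the standard argument for online TD(λ), due to Jaakkola, Jordan and Singh [5] and to Bertsekas and Tsitsiklis [6, Chapters 4 and 5], from whom [3] takes its tail hypothesis.

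That argument shows that the mean offline update contracts, and controls the online correction through the episode length. It then invokes a general theorem on asynchronous stochastic approximation [5], [6], [7]. Much of the work lies in this theorem, whose proof involves auxiliary noise recursions, a rescaling argument for boundedness, and an induction over shrinking boxes. It is also formulated for scalar coordinates, whereas the contraction for MJLS acts on matrix blocks. Later treatments of contractive stochastic approximation include [8], [9], [10].

The proof given here uses no stochastic approximation theorem. It rests on two simplifications:

(i) One random variable per episode bounds both the noise and the online correction, so the episode length never has to be estimated.

(ii) One inequality, obtained from Kronecker's lemma, gives both boundedness and convergence.

Several ingredients are borrowed. Freezing the estimate during an episode comes from [5], [6], and the summation by parts of eligibility coefficients from [6]. The spectral condition, which controls fourth moments, comes from [2]. Norms induced by a cone are used for stochastic approximation in [8]. Dividing the noise by a running maximum is a variant of the rescaling in [7], and combining a convergent martingale with Kronecker's lemma is the classical route to the strong law of large numbers.

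Section II sets up notation. Section III states the algorithm and proves the theorem. Sections IV and V show that the statement in [3] needs the three conventions listed in the abstract, and Section VI concludes.

## II. Preliminaries

Let $\theta=\{\theta^k\}$ be a Markov chain on $\mathcal S=\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $r_\sigma$ for the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order. For $N$-tuples of $n\times n$ matrices they hold componentwise, and $\mathbf I\triangleq(I,\dots,I)$.

### A. The closed-loop cost

Fix feedback gains $F_i$ for a plant with matrices $(A_i,B_i,C_i,D_i)$. Put $\mathbf A_i=A_i+B_iF_i$ and $\mathbf G_i=(C_i+D_iF_i)'(C_i+D_iF_i)$. Throughout the paper, the closed loop

$$x^{k+1}=\mathbf A_{\theta^k}x^k \tag{1}$$

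is *mean square stable* (MSS), that is, $\mathbb E\|x^k\|^2\to0$ for all $x^0\in\mathbb R^n$ and $\theta^0\in\mathcal S$. Define

$$\mathcal E_i(Y)\triangleq\sum_jp_{ij}Y_j,\qquad \mathcal L_i(Y)\triangleq\sum_jp_{ij}\mathbf A_j'Y_j\mathbf A_j,$$

$$\mathcal H_j(Q)\triangleq\sum_ip_{ij}(\mathbf A_i\otimes\mathbf A_i)Q_i(\mathbf A_i\otimes\mathbf A_i)'.$$

The cost matrices $X_i$ are the solution of $X_i=\mathbf A_i'\mathcal E_i(X)\mathbf A_i+\mathbf G_i$, and the quantity to be learned is $Y^*\triangleq\mathcal E(X)$. Applying $\mathcal E$ gives the only property of it that we need:

$$Y^*=\mathcal E(\mathbf G)+\mathcal L(Y^*). \tag{2}$$

### B. A weighted norm

Let $\Phi_0=I$ and $\Phi_l=\mathbf A_{\theta^l}\cdots\mathbf A_{\theta^1}$. Then $\mathcal L_i^l(\mathbf I)=\mathbb E(\Phi_l'\Phi_l\mid\theta^0=i)$, which tends to zero by MSS. Choose $K$ with $\mathcal L^K(\mathbf I)\le\mathbf I/2$, and set $W\triangleq2\sum_{l<K}\mathcal L^l(\mathbf I)\ge2\mathbf I$. Since $W-\mathcal L(W)=2(\mathbf I-\mathcal L^K(\mathbf I))\ge\mathbf I$,

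$$\mathcal L_i(W)\le W_i-I\le\beta W_i,\qquad \beta\triangleq1-\frac1{\max_j\|W_j\|}\in(0,1). \tag{3}$$

For a matrix $M$ and a tuple $Z$, not necessarily symmetric, put

$$|M|_i\triangleq\|W_i^{-1/2}MW_i^{-1/2}\|,\qquad |Z|\triangleq\max_i|Z_i|_i.$$

The variational formula for the spectral norm gives, for $a\ge0$,

$$|M|_i\le a\iff 2u'Mv\le a\,(u'W_iu+v'W_iv)\ \text{ for all }u,v\in\mathbb R^n. \tag{4}$$

### C. Two classical facts

Both facts are in [11, Chapter 12], and they apply entrywise to matrices.

**(F1)** If $d_t$ are martingale differences with $\sum_t\mathbb E\|d_t\|^2<\infty$, then $\sum_td_t$ converges almost surely.

**(F2)** (Kronecker's lemma) If $\sum_td_t$ converges and $w_t>0$ is nondecreasing with $w_t\to\infty$, then $\sum_{\tau\le t}w_\tau d_\tau=o(w_t)$.

## III. Problem Statement and Main Result

Episode $t$ uses the first $N_t$ transitions of a trajectory $\theta_t^0,\theta_t^1,\dots$. Let $k_i^t\triangleq\inf\{k:\theta_t^k=i\}$, and fix $\lambda\in[0,1]$. From an arbitrary $\bar Y^0$, online TD(λ) computes

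$$\bar Y_i^{t,k+1}=\bar Y_i^{t,k}+\gamma_te_i^{t,k}\mathcal D_i^{t,k}(\bar Y^{t,k}),\qquad \bar Y^{t,0}=\bar Y^t,\quad \bar Y^{t+1}=\bar Y^{t,N_t}. \tag{5}$$

The temporal differences are

$$\mathcal D_i^{t,k}(Y)=(\Upsilon_i^{t,k})'\Big(\mathbf G_{\theta_t^{k+1}}+\mathbf A_{\theta_t^{k+1}}'Y_{\theta_t^{k+1}}\mathbf A_{\theta_t^{k+1}}-Y_{\theta_t^k}\Big)\Upsilon_i^{t,k}, \tag{6}$$

and the matrix products and eligibility coefficients are

$$\Upsilon_i^{t,k}=\begin{cases}I,&k\le k_i^t,\\ \mathbf A_{\theta_t^k}\Upsilon_i^{t,k-1},&k>k_i^t,\end{cases}\qquad e_i^{t,k}=\begin{cases}\lambda^{k-k_i^t},&k_i^t\le k<N_t,\\0,&\text{otherwise},\end{cases} \tag{7}$$

with $0^0=1$. The deterministic stepsizes $\gamma_t\ge0$ satisfy

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty. \tag{8}$$

We allow $N_t=\infty$, in which case $\bar Y^{t+1}=\lim_k\bar Y^{t,k}$. The *offline* algorithm is (5) with $\mathcal D_i^{t,k}(\bar Y^t)$ in place of $\mathcal D_i^{t,k}(\bar Y^{t,k})$.

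The sampling of episodes is left implicit in [3]. Let $\mathfrak F_t$ be the history before episode $t$, including $\bar Y^0$, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathfrak F_t)$. Let $\chi_i^t$ be the indicator of $\{k_i^t<N_t\}$. We assume the following.

**(A1)** The trajectory $\theta_t$ is a Markov chain with matrix $P$ relative to a filtration $\{\mathfrak F_{t,k}\}_{k\ge0}$ with $\mathfrak F_t\subset\mathfrak F_{t,0}$, and $N_t$ is a stopping time of that filtration.

**(A2)** For each $i\in\mathcal S$, $\sum_t\gamma_t\chi_i^t=\infty$ almost surely.

The initial mode and the stopping rule may depend on the past and on the current estimate. A threshold rule such as the one suggested in [3] satisfies (A1), provided the temporal difference that triggers it is still applied. By (F1) and (8), condition (A2) holds whenever $\mathbb E_t\chi_i^t$ is bounded away from zero, for instance when $N_t\ge1$ and each initial mode is drawn afresh, uniformly on $\mathcal S$.

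*Remark 1:* Equation (18) of [3] starts the product $\Upsilon_i$ at time $0$, whereas (7) starts it at $k_i^t$. The two agree if each component $i$ is fed by its own trajectory started at $i$. The proof below covers that scheme unchanged, with all trajectories satisfying (A1) for one filtration, since it never uses that the components share a trajectory. For a shared trajectory the printed formula can diverge, as Section IV shows.

***Theorem 1:*** *Let (1) be MSS and $\lambda\in[0,1]$, and assume (8), (A1) and (A2). If $\lambda^2r_\sigma(\mathcal H)<1$, then the iterates (5)–(7) satisfy, with probability one,*

$$\lim_{t\to\infty}\bar Y^t=\mathcal E(X).$$

*The same holds for the offline algorithm. No condition on the tails of $N_t$ is required.*

*Proof:* Put

$$Z^t\triangleq\bar Y^t-Y^*,\qquad m_t\triangleq1+\max_{\tau\le t}|Z^\tau|.$$

Within an episode we drop the index $t$ from $\theta$, $k_i$, $e$, $\Upsilon$ and $\mathcal D$.

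*Step 1: The size of an episode.* By (6), there is a deterministic constant $c$ such that $s_k\triangleq c\sum_ie_i^k\|\Upsilon_i^k\|^2$ satisfies, for all $i$, $Y$ and $\tilde Y$,

$$e_i^k|\mathcal D_i^k(Y)|_i\le s_k(1+|Y-Y^*|),\qquad e_i^k|\mathcal D_i^k(Y)-\mathcal D_i^k(\tilde Y)|_i\le s_k|Y-\tilde Y|. \tag{9}$$

We claim that $S_t\triangleq\sum_ks_k$ obeys

$$\sup_t\mathbb ES_t^2<\infty. \tag{10}$$

For a chain started at any mode, the Markov property shows that the matrices

$$Q_j^l\triangleq\mathbb E\big[(\Phi_l\otimes\Phi_l)(\Phi_l\otimes\Phi_l)'\,1_{\{\theta^{l+1}=j\}}\big]$$

satisfy $Q^{l+1}=\mathcal H(Q^l)$. Choose $r>r_\sigma(\mathcal H)$ with $\lambda^2r<1$. Then, for some constant $C$,

$$\mathbb E\|\Phi_l\|^4=\mathbb E\|\Phi_l\otimes\Phi_l\|^2\le\sum_j\operatorname{tr}Q_j^l\le Cr^l.$$

Given $k_i<\infty$, the matrix $\Upsilon_i^{k_i+l}$ has the law of $\Phi_l$ for a chain started at $i$, by the strong Markov property. Minkowski's inequality now gives $(\mathbb ES_t^2)^{1/2}\le cN\sqrt C\sum_l(\lambda\sqrt r)^l$, which proves (10).

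*Step 2: Freezing the estimate.* Let $\Delta_i^t\triangleq\sum_ke_i^k\mathcal D_i^k(\bar Y^t)$. The first bound in (9) gives $|\Delta^t|\le S_tm_t$. It also shows that step $k$ of (5) multiplies $1+|\bar Y^{t,k}-Y^*|$ by at most $1+\gamma_ts_k$, so this quantity never exceeds $m_t\exp(\gamma_tS_t)$.

The norms of the increments in the episode therefore add up to at most $\gamma_tS_tm_t\exp(\gamma_tS_t)$. This bounds every $|\bar Y^{t,k}-\bar Y^t|$, and shows that $\bar Y^{t+1}$ is well defined. The second bound in (9) then yields

$$Z^{t+1}=Z^t+\gamma_t\Delta^t+R^t,\qquad |R^t|\le(\gamma_tS_t)^2\exp(\gamma_tS_t)\,m_t. \tag{11}$$

For the offline algorithm, (11) holds with $R^t=0$.

*Step 3: The mean update contracts.* Fix $i$, and put $q_i^t\triangleq\mathbb E_t\chi_i^t$. For an $\mathfrak F_t$-measurable tuple $Z$, let $M_k(Z)\triangleq(\Upsilon_i^k)'Z_{\theta^k}\Upsilon_i^k$. Since $M_{k_i}(Z)=Z_i$, summation by parts gives

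$$\mathbb E_t\sum_ke_i^k\big(M_{k+1}(Z)-M_k(Z)\big)=\mathcal T_i^t(Z)-q_i^tZ_i, \tag{12}$$

where

$$\mathcal T_i^t(Z)\triangleq\mathbb E_t\sum_{k\ge k_i}(e_i^k-e_i^{k+1})M_{k+1}(Z).$$

These series are dominated by a constant times $S_t|Z|$, so they may be rearranged and conditioned term by term. By (A1), $e_i^k$ and $\Upsilon_i^k$ are $\mathfrak F_{t,k}$-measurable.

Take $Z=W$ in (12). By (3), the $k$th summand on the left has conditional mean at most $-e_i^k(\Upsilon_i^k)'\Upsilon_i^k$ given $\mathfrak F_{t,k}$. Keeping only $k=k_i$ bounds the left side by $-q_i^tI$. Hence

$$\mathcal T_i^t(W)\le q_i^t(W_i-I)\le\beta q_i^tW_i.$$

The weights $e_i^k-e_i^{k+1}$ are nonnegative for $k\ge k_i$. Applying (4) to each term, with the vectors $\Upsilon_i^{k+1}u$ and $\Upsilon_i^{k+1}v$, we obtain

$$2u'\mathcal T_i^t(Z)v\le|Z|\big(u'\mathcal T_i^t(W)u+v'\mathcal T_i^t(W)v\big).$$

By (4) again,

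$$|\mathcal T_i^t(Z)|_i\le\beta q_i^t|Z|. \tag{13}$$

Finally, for $k\ge k_i$,

$$\mathcal D_i^k(\bar Y^t)=\mathcal D_i^k(Y^*)+M_{k+1}(Z^t)-M_k(Z^t),$$

and $\mathbb E(\mathcal D_i^k(Y^*)\mid\mathfrak F_{t,k})=0$ by (2). Thus $\mathbb E_t\Delta_i^t$ equals (12) at $Z=Z^t$, and (11) becomes

$$Z_i^{t+1}=(1-\gamma_tq_i^t)Z_i^t+\gamma_t\mathcal T_i^t(Z^t)+\xi_i^t,\qquad \xi^t\triangleq\gamma_t(\Delta^t-\mathbb E_t\Delta^t)+R^t. \tag{14}$$

*Step 4: Kronecker's lemma.* By (8) and (10), $\sum_t\mathbb E(\gamma_tS_t)^2<\infty$. Since $m_t$ is $\mathfrak F_t$-measurable and $|\Delta^t|/m_t\le S_t$, fact (F1) applies to $\gamma_t(\Delta^t-\mathbb E_t\Delta^t)/m_t$. It also applies to $\gamma_t(\chi_i^t-q_i^t)$. Moreover, $\sum_t(\gamma_tS_t)^2<\infty$ almost surely, so $\sum_t|R^t|/m_t<\infty$ by (11). Together with (A2), this shows that almost surely

$$\sum_t\frac{\xi^t}{m_t}\ \text{ converges},\qquad \sum_t\gamma_tq_i^t=\infty\ \text{ for all }i. \tag{15}$$

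Fix such a sample path, a mode $i$, and $t_0$ with $\gamma_t<1$ for all $t\ge t_0$. Let

$$b_t\triangleq\prod_{\tau=t_0}^t(1-\gamma_\tau q_i^\tau)^{-1},\qquad b_{t_0-1}=1.$$

Then $b_t\uparrow\infty$ and $b_t\gamma_tq_i^t=b_t-b_{t-1}$. Multiplying (14) by $b_t$ and summing gives

$$b_tZ_i^{t+1}=Z_i^{t_0}+\sum_{\tau=t_0}^tb_\tau\gamma_\tau\mathcal T_i^\tau(Z^\tau)+\sum_{\tau=t_0}^tb_\tau\xi_i^\tau.$$

The last sum is $o(b_tm_t)$, by (15) and (F2) with $w_t=b_tm_t$. Using (13), we arrive at

$$|Z_i^{t+1}|_i\le\beta\sum_{\tau=t_0}^t\frac{b_\tau-b_{\tau-1}}{b_t}\,|Z^\tau|+o(m_t). \tag{16}$$

The weights in (16) are nonnegative, add up to at most one, and each tends to zero as $t\to\infty$.

Pick $\tilde\beta\in(\beta,1)$. As (16) holds for every $i$, we have $|Z^{t+1}|\le\tilde\beta m_t$ for large $t$, and then

$$m_{t+1}\le\max\{m_t,\,1+\tilde\beta m_t\}\le\max\{m_t,\,(1-\tilde\beta)^{-1}\}.$$

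So $m_t$ is bounded. Consequently $\ell\triangleq\limsup_t|Z^t|$ is finite, and the last term of (16) tends to zero. Taking upper limits in (16) gives $\ell\le\beta\ell$, that is, $\ell=0$. ∎

Remark 1 of [3] notes that the spectral condition is not necessary. For harmonic stepsizes the same proof removes it, through the known trade-off between noise moments and stepsize summability (see, e.g., [12]).

***Corollary 1:*** *Let (1) be MSS, and assume (8), (A1), (A2) and $\gamma_t=O(1/t)$. Then the conclusions of Theorem 1 hold for every $\lambda\in[0,1]$.*

*Proof:* Let $a=\max\{1,\max_j\|\mathbf A_j\|\}$, and choose $p\in(1,2]$ with $\eta\triangleq a^{2p-2}\beta<1$. For a chain started at $i$, inequality (3) and $\mathbf I\le W$ give

$$\mathbb E\|\Phi_l\|^{2p}\le a^{(2p-2)l}\operatorname{tr}\mathcal L_i^l(\mathbf I)\le\eta^l\operatorname{tr}W_i.$$

As in Step 1, Minkowski's inequality yields $\sup_t\mathbb ES_t^p<\infty$, which suffices for Steps 2 and 3. Also $\sum_t\mathbb E(\gamma_tS_t)^p<\infty$, so $\sum_t(\gamma_tS_t)^2<\infty$ almost surely. By Chow's theorem [13, Theorem 2.17], (F1) remains true with any exponent $p\in[1,2]$ in place of $2$. Hence (15) holds, and the rest of Step 4 is unchanged. ∎

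## IV. Example: Products Started at Time Zero

Suppose that all components share one trajectory and that, as printed in [3], $\Upsilon_i^{t,k}=\mathbf A_{\theta_t^k}\cdots\mathbf A_{\theta_t^1}$ for every $i$. Take

$$P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \mathbf A_1=0,\quad \mathbf A_2=\begin{bmatrix}2&0\\0&-2\end{bmatrix},\quad \mathbf G_1=\mathbf G_2=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

Let $N_t=2$, $\gamma_t=1/(t+2)$ and $\bar Y^0=0$, with independent uniform initial modes. The state vanishes after two steps and $\mathcal H^2=0$. Thus MSS, the spectral condition, the tail hypothesis of [3], (A1) and (A2) all hold.

Here $Y_2^*=\mathbf G_1$, and the middle factor of (6) equals $Y_2^*-Y_2$ whenever $\theta_t^k=2$. Let $h_t$ be the $(1,2)$ entry of $Z_2^t=\bar Y_2^t-Y_2^*$, so that $h_0=-1$.

- An episode started at mode 2 adds $-\gamma_tZ_2^t$ to $Z_2^t$ at $k=0$, and nothing at $k=1$. Hence $h_{t+1}=(1-\gamma_t)h_t$.
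- An episode started at mode 1 adds nothing at $k=0$, and $-\gamma_t\mathbf A_2'Z_2^t\mathbf A_2$ at $k=1$. Hence $h_{t+1}=(1+4\gamma_t)h_t$.

The increments of $\log|h_t|$ are therefore $\gamma_t\zeta_t+O(\gamma_t^2)$, where the $\zeta_t$ are independent and uniform on $\{-1,4\}$. By (F1), $\sum_t\gamma_t(\zeta_t-3/2)$ converges, so $|h_t|\to\infty$ almost surely, for every $\lambda$. Under this literal reading the theorem is false, while with (7) the same example converges.

## V. Example: The Sampling Assumptions

Take $n=1$, $\mathbf A_i=0$ for all $i$, $\gamma_t<1$ and $\bar Y^0=0$.

First let $\mathbf G_i=1$ for all $i$. Then (5) reduces to $Z_i^{t+1}=(1-\gamma_t\chi_i^t)Z_i^t$ with $Z_i^0=-1$. This tends to zero if and only if $\sum_t\gamma_t\chi_i^t=\infty$. So (A2) cannot be weakened.

Next take two modes, with $p_{ij}=1/2$, $\mathbf G_1=0$, $\mathbf G_2=1$ and independent uniform initial modes. Let $N_t=1$ if $\theta_t^1=1$, and $N_t=0$ otherwise. These lengths are bounded and (A2) holds, but $N_t$ is not a stopping time. Only zero costs are ever used, so $\bar Y_i^t=0$ for all $t$, whereas $Y_i^*=1/2$. So the stopping time requirement in (A1) cannot be dropped.

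## VI. Concluding Remarks

For a fixed MSS controller, and under (7), (8), (A1) and (A2), the convergence theorem of [3] follows from a moment bound, a product bound, a summation by parts and Kronecker's lemma. Mean square stability supplies the contraction. The spectral condition serves only to bound the second moment of $S_t$, and the tails of the episode lengths play no role.

Like the theorem in [3], these results concern policy evaluation. They do not address the scheme in which the gains are updated after finitely many episodes, where one must also show that the successive controllers remain stabilizing.
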